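# Submodularity and Skew Bisubmodularity Are Not Finitely Generated

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of cost functions *expresses* a function if that function can be obtained from it by taking weighted sums and minimizing over auxiliary variables. We study the expressive power of tractable finite-valued core languages, that is, cores with a binary idempotent commutative fractional polymorphism. Let such a language have arity at most $r$, where $r\ge2$, and a domain of size $d\ge 2$. We prove that if a function it expresses is constant on a Hamming ball of radius $r\lfloor\log_2 d\rfloor$, then that constant is the maximum of the function. This remains true if values may be encoded by tuples. It follows that no such language simulates all submodular functions, or all $\alpha$-bisubmodular functions for any $\alpha\in(0,1]$. We show that the expressive power of $\alpha$-bisubmodular functions grows strictly with every increase in arity. The same holds from arity three onwards for submodular functions on any finite chain with at least two elements. Finally, suppose that a tractable finite-valued core has bounded arity, is closed under fixing variables, and contains a function that is not a sum of unary functions. We prove that its expressive power cannot be defined by fractional polymorphisms of bounded arity. In particular, no finite list of fractional polymorphisms characterizes the Boolean functions representable by graph cuts.

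**Key words.** valued constraint satisfaction problem, expressive power, submodularity, skew bisubmodularity, fractional polymorphism, graph cut

**AMS subject classifications.** 68Q25, 08A70, 90C27

## 1. Introduction.

Can a class of efficiently minimizable discrete functions be built from finitely many of its members? The standard way to build one function from others is to add them and minimize over auxiliary variables. For example, the functions built from binary submodular set functions are those representable by minimum cuts in directed graphs. For relations, the analogous question often has a positive answer: Horn relations, affine relations over a finite field, and relations closed under a majority operation are all generated by relations of arity at most three. We show that the answer is negative for every maximal tractable finite-valued core language with at least two values.

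Our setting is the *valued constraint satisfaction problem* (VCSP), in which one minimizes a sum of functions taken from a fixed set, called a language. The complexity of finite-valued languages is completely classified. On two values, tractable cores are submodular [7]. On three values, Huber, Krokhin, and Powell [11] proved that they are submodular on a chain or $\alpha$-bisubmodular for some $\alpha$, and that infinitely many values of $\alpha$ are needed. On any finite domain, they are the cores with a binary idempotent commutative fractional polymorphism [15, 17].

These theorems describe the tractable classes by inequalities. They leave open whether such a class can also be described by generators. They also leave open the converse question, whether the class generated by a finite tractable language can be described by finitely many inequalities. These are the two finiteness questions for the Galois connection [5, 6] that underlies the classifications.

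**Related work.** Ternary submodular set functions are expressible by binary ones [2]. Živný, Cohen, and Jeavons [18] showed that a submodular function of arity four, taken from [16], is not. We know of no earlier separation of higher levels of this hierarchy. Kolmogorov [14] and Iwamasa [12] proved limitations on representing bisubmodular functions by submodular functions and by networks, and our notion of simulation follows Iwamasa's framework. Cohen, Jeavons, and Živný [9] found an infinite arity hierarchy among max-closed functions with infinite costs, and showed that the corresponding finite-valued hierarchy collapses. Arity can be reduced to two at the price of enlarging the domain [8]. Our last result is analogous to the existence of infinitely many independent linear rank inequalities [13], although the proofs are different.

Two ingredients of our proof are adapted from earlier work. Lemma 1 is a version, for relations, of a connectivity argument of Thapper and Živný [17]. Lemma 3 uses the minimal-set technique of tame congruence theory [10]. We prove both in full.

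**Contributions.** Our main result, Theorem 3, is the local-to-global property stated in the abstract. It holds for every tractable finite-valued core of bounded arity, with no restriction on the number of auxiliary variables or on the weights. The theorem and its proof yield the following.

1. To simulate all $n$-ary submodular functions by a tractable finite-valued core of arity $r\ge 2$ on $d$ values, one needs $r\lfloor\log_2d\rfloor\ge\lfloor n/2\rfloor$. For $\alpha$-bisubmodular functions one needs $r\lfloor\log_2d\rfloor\ge n$. The first bound is tight up to a constant factor, and so is the second when $\alpha$ is rational (Theorem 5).
2. For every $n\ge3$, some $n$-ary $\alpha$-bisubmodular function is not expressible by those of smaller arity. The same holds for submodular functions on a chain for every $n\geq4$ (Corollary 1 and Theorem 6). Together with [2], this determines the arity hierarchy of submodular set functions.
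3. Consider tractable finite-valued cores that are closed under fixing variables and do not consist of sums of unary functions. For none of them does the expressive power have both generators of bounded arity and defining fractional polymorphisms of bounded arity. Each finite one has continuum many tractable extensions with different expressive powers (Theorem 7 and Corollary 2).

Theorem 4 gives a version of the main result for Boolean restrictions that allows infinite costs.

## 2. Preliminaries.

**2.1. Valued constraints and expressive power.** Throughout, $D$ is a finite set with $|D|\ge2$, and $[n]=\{1,\dots,n\}$. A *language* $\Gamma$ on $D$ is a set of functions $D^s\to\mathbb Q$, where $s$ may vary. It has *arity at most* $r$ if all its members do. We allow the value $+\infty$ only where we say so.

An *instance* of $\Gamma$ is a finite sum, with positive rational weights, of members of $\Gamma$ applied to tuples of not necessarily distinct variables. We write $\langle\Gamma\rangle$ for the set of functions obtained from instances by minimizing over some variables and adding a rational constant. We say that $\Gamma$ *expresses* these functions. The language $\Gamma_c$ consists of the functions obtained from members of $\Gamma$ by fixing some, possibly none, of their variables.

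**Definition 1.** Let $C$ be a finite set. A language $\Gamma$ on $D$ *simulates* $g:C^n\to\mathbb Q$ if there are maps $e:C\to D^s$ and $\xi:D^s\to C$ with $\xi\circ e=\mathrm{id}$, and a function $f\in\langle\Gamma\rangle$ of arity $sn$, such that
$$f(e(x_1),\dots,e(x_n))=g(x_1,\dots,x_n),\qquad f(w_1,\dots,w_n)\ge g(\xi(w_1),\dots,\xi(w_n))$$
for all $x_i\in C$ and $w_i\in D^s$.

A language simulates every function that it expresses. The *ball* of radius $k$ around $c\in C^n$ consists of the tuples that differ from $c$ in at most $k$ coordinates.

**2.2. Fractional polymorphisms.** Operations are applied to tuples coordinatewise. A probability distribution $\mu$ on the operations $D^K\to D$ *improves* a function $f$ if
$$\mathbb E_{F\sim\mu}\,f(F(x^1,\dots,x^K))\le\frac1K\sum_{j=1}^Kf(x^j)\quad\text{for all }x^1,\dots,x^K.$$
If $\mu$ improves every member of $\Gamma$, it is a *fractional polymorphism* of $\Gamma$ of arity $K$. In that case each operation in its support maps optimal solutions of any instance to an optimal solution. We call $\mu$ idempotent or commutative if every operation in its support is so. For a set $\Omega$ of distributions, $\mathrm{Imp}(\Omega)$ is the set of functions improved by all of them.

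**Theorem 1** (see [5, 6]). *Every fractional polymorphism of $\Gamma$ improves every member of $\langle\Gamma\rangle$. If $\Gamma$ is finite, then every function improved by all its fractional polymorphisms belongs to $\langle\Gamma\rangle$.*

*Example 1.* Let $D$ be a chain. A function is *submodular* if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$ for all $x,y$. For finite-valued functions it suffices to check the restrictions to two variables. When no chain is specified, $D=\{0,1\}$. A function on $\{0,1\}^n$ is *cut-representable* if it is expressed by submodular functions of arity at most two.

*Example 2.* Order $\{-1,0,1\}$ by $0<1$ and $0<-1$, and let $\wedge_0$ be the meet. Let $x\vee_ay$ be the maximum of $x$ and $y$ if they are comparable, and $a$ otherwise. For $\alpha\in(0,1]$, a function is $\alpha$*-bisubmodular* [11] if
$$f(x\wedge_0y)+\alpha f(x\vee_0y)+(1-\alpha)f(x\vee_1y)\le f(x)+f(y)\quad\text{for all }x,y.$$

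**2.3. Tractable cores.** A language is a *core* if, for each $a\in D$, it has an instance all of whose optimal solutions use the value $a$. Every language is equivalent in complexity to a core.

**Theorem 2** (see [15, 17]). *If a core has a binary idempotent commutative fractional polymorphism, then its VCSP is solvable in polynomial time. Otherwise its VCSP is NP-hard.*

By a *tractable core* we mean a core of the first kind, so none of our results depends on a complexity assumption. If $\Gamma$ is a tractable core, then so is $\Gamma_c$. The classes in Examples 1 and 2 are tractable cores, and remain so when restricted to any positive bound on the arity.

**Proposition 1** (see [11, Propositions 1 and 2]).

1. *If $\Gamma$ is a core, then for each $a\in D$ there is a unary $u_a\in\langle\Gamma_c\rangle$ whose unique minimizer is $a$.*
2. *A function is $\alpha$-bisubmodular if and only if it is submodular on every product of the chains $0<1$ and $0<-1$, and each of its unary restrictions $u$ satisfies $(1+\alpha)u(0)\le u(-1)+\alpha u(1)$.*

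## 3. Results.

**3.1. Optimal solutions.** In this section, $\Gamma=\Gamma_c$ is a tractable core. We show that the sets of optimal solutions of its instances are closed under a *majority operation*, that is, an operation satisfying $m(y,x,x)=m(x,y,x)=m(x,x,y)=x$.

Call a relation $R\subseteq D^s$ *definable* if there are an instance and variables $v_1,\dots,v_s$, not necessarily distinct, such that
$$R=\{(\varphi(v_1),\dots,\varphi(v_s)):\varphi\text{ is an optimal solution}\}.$$
Singletons are definable by Proposition 1. Any nonempty relation obtained from definable relations by conjunction, identification of variables, and projection is definable. Indeed, if some assignment is optimal for each of several instances, then the optimal solutions of their sum are exactly such assignments.

For $t\in D^s$, put $u_t(x)=\sum_ju_{t_j}(x_j)$. The unique minimizer of $u_t$ is $t$.

**Lemma 1.** *Let $R$ be definable. The graph on $R$ whose edges are the definable two-element subsets of $R$ is connected.*

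*Proof.* For $x\in R$, put $p(x)=(u_t(x))_{t\in R}$, and consider the pointed rational polyhedron
$$P=\operatorname{conv}\{p(x):x\in R\}+\mathbb R_{\ge0}^R.$$
For a strictly positive rational vector $\lambda$, the set of $x\in R$ minimizing $\lambda\cdot p(x)$ is definable: add a small multiple of $\sum_t\lambda_tu_t$ to an instance defining $R$. Taking $\lambda$ close to a unit vector shows that the points $p(x)$ are distinct and are exactly the vertices of $P$.

Each bounded edge of $P$ is the set of minimizers of some strictly positive rational $\lambda$, and its endpoints are the only vertices it contains. It therefore gives a definable pair. The vertices and bounded edges of a pointed polyhedron form a connected graph. ∎

**Lemma 2.** *If a definable relation $R\subseteq D^s\times D^s\times D^s$ contains $(a',b,c)$, $(a,b',c)$, and $(a,b,c')$, then it contains $(a,b,c)$.*

*Proof.* Suppose not. Choose a counterexample minimizing the sum of the sizes of the three projections of $R$ to $D^s$. The definable set
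$$T=\{x:\exists y\ (x,y,c)\in R\ \text{ and }\ \exists w\ (x,b,w)\in R\}$$
contains $a$ and $a'$. By Lemma 1, there is a definable pair $\{a_1,a_2\}\subseteq T$ with $(a_1,b,c)\notin R$ and $(a_2,b,c)\in R$. Since $a_1\in T$, restricting the first component of $R$ to this pair gives another counterexample. By minimality, the first projection of $R$ is $\{a,a'\}$. Likewise, the other two are $\{b,b'\}$ and $\{c,c'\}$.

Draw $F$ from a binary idempotent commutative fractional polymorphism of $\Gamma$. Then $F(a,a')\in\{a,a'\}$. Since $u_a$ is improved, $F(a,a')=a$ with probability at least $1/2$. The events $F(b,b')=b$ and $F(c,c')=c$ also have probability at least $1/2$. So two of the three events, say the first two, hold for a common $F$ in the support. Then
$$F\bigl((a',b,c),(a,b',c)\bigr)=(a,b,c)$$
belongs to $R$, a contradiction. ∎

The passage from Lemma 2 to an operation is the standard one; cf. [1].

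**Proposition 2.** *For any finite family of definable relations, there is a majority operation on $D$ preserving all of them.*

*Proof.* The ternary operations preserving the family form a definable subset $\mathcal M$ of $D^{D^3}$. Hence the relation
$$R=\Bigl\{\bigl((m(y,x,x))_{x,y},\,(m(x,y,x))_{x,y},\,(m(x,x,y))_{x,y}\bigr):m\in\mathcal M\Bigr\}$$
is definable, where $(x,y)$ ranges over $D^2$. Put $a=(x)_{x,y}$ and $a'=(y)_{x,y}$. The three projection operations show that $R$ contains $(a',a,a)$, $(a,a',a)$, and $(a,a,a')$. By Lemma 2 it contains $(a,a,a)$. ∎

**3.2. Eliminating auxiliary variables.** We now show that, near a point around which an expressed function is constant, each auxiliary variable can be replaced by a function of a few original variables.

We use the following setting. Let $\Phi:D^V\to\mathbb Q\cup\{+\infty\}$, where $V$ is finite, and call $\Phi(\varphi)$ the *cost* of $\varphi$. Let $V_1,\dots,V_n\subseteq V$ be disjoint *blocks*, and let $a_i^0\ne a_i^1$ be two assignments to $V_i$. An assignment $\varphi\in D^V$ *lifts* $x\in\{0,1\}^n$ if it equals $a_i^{x_i}$ on $V_i$ for each $i$. We then write $\pi(\varphi)=x$.

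Fix $z\in\{0,1\}^n$. For $U\subseteq[n]$, let
$$Q_U=\{x\in\{0,1\}^n:x_i=z_i\text{ for all }i\notin U\},$$
and let $S_U$ be the set of all lifts of cost zero of points of $Q_U$. Let $\mathcal U$ be a family of subsets of $[n]$ containing all singletons. We assume the following condition, in which $\mathrm{maj}$ is the Boolean majority operation.

**(M)** For each $U\in\mathcal U$, every point of $Q_U$ has a lift of cost zero. Moreover, there is an operation $m:D^3\to D$ that preserves $S_U$ for each $U\in\mathcal U$ and maps lifts of any $x,x',x''$ to a lift of $\mathrm{maj}(x,x',x'')$.

A *polynomial* of $S_U$ is an operation on $S_U$ composed from $m$, variables, and constants in $S_U$. Polynomials act coordinatewise. In particular, for a unary polynomial $p$, the value $p(\varphi)_v$ depends only on $\varphi_v$.

**Lemma 3.** *For each $U\in\mathcal U$, there is a unary polynomial $p$ of $S_U$ such that $\pi\circ p=\pi$ and $p(\varphi)$ depends only on $\pi(\varphi)$.*

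*Proof.* Let $\mathcal P$ be the set of unary polynomials $p$ with $\pi\circ p=\pi$. It contains the identity and is closed under composition. Choose $p\in\mathcal P$ whose image $I$ has minimum size. If $q\in\mathcal P$ has its image in $I$, then $q$ permutes $I$, since otherwise $q\circ p$ would have a smaller image.

It suffices to show that $I$ contains only one lift of each $x\in Q_U$. Let $\chi\in S_U$ lift the point of $Q_U$ that differs from $x$ in all coordinates of $U$. Define
$$b_1(\varphi,\psi)=p(m(\varphi,\psi,\chi)),\qquad b_{j+1}(\varphi,\psi)=b_1(b_j(\varphi,\psi),\psi),$$
and put $N=|I|!$.

If $\psi$ lifts $x$, then $b_1(\cdot,\psi)\in\mathcal P$. This map permutes $I$, and so
$$b_N(\varphi,\psi)=\varphi\quad\text{whenever }\varphi,\psi\in I\text{ and }\pi(\psi)=x.\tag{1}$$

Now fix a lift $\varphi\in I$ of $x$. For every $\psi\in S_U$, the assignment $b_1(\varphi,\psi)$ lifts $\pi(\psi)$. By induction and the majority identities, so does every $b_j(\varphi,\psi)$. Thus $b_N(\varphi,\cdot)\in\mathcal P$, and this map is injective on $I$. By (1), it sends all lifts of $x$ in $I$ to $\varphi$. Hence there is only one such lift. ∎

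For $x\in Q_U$, let $\sigma_U(x)$ be the common value of $p$ on the lifts of $x$ in $S_U$. It is a lift of $x$ of cost zero. For $v\in V$, define
$$E_v=\{i\in[n]:\ \varphi_v\ne\psi_v\text{ for all }\varphi,\psi\in S_{\{i\}}\text{ with }\pi(\varphi)\ne\pi(\psi)\}.$$

**Lemma 4.** *Let $U\in\mathcal U$, $i\in U$, and $v\in V$.*

1. *If $i\notin E_v$, then $\sigma_U(x)_v$ does not depend on $x_i$.*
2. *If $i\in E_v$, then any $\varphi,\psi\in S_U$ with $\varphi_v=\psi_v$ satisfy $\pi(\varphi)_i=\pi(\psi)_i$.*

*Proof.* Suppose that
$$\text{there are }\varphi,\psi\in S_U\text{ with }\varphi_v=\psi_v,\ \pi(\varphi)_i=0,\text{ and }\pi(\psi)_i=1.\tag{2}$$
Let $x^0,x^1\in Q_U$ differ only at $i$, with $x^0_i=0$. The assignments
$$m(\varphi,\sigma_U(x^0),\sigma_U(x^1))\quad\text{and}\quad m(\psi,\sigma_U(x^0),\sigma_U(x^1))$$
belong to $S_U$, lift $x^0$ and $x^1$ respectively, and agree at $v$. Applying $p$ gives $\sigma_U(x^0)_v=\sigma_U(x^1)_v$. So (2) implies that $\sigma_U(x)_v$ does not depend on $x_i$.

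If $i\notin E_v$, then (2) holds because $S_{\{i\}}\subseteq S_U$. This proves item 1. If $i\in E_v$, then the values of $\sigma_U$ at the two points of $Q_{\{i\}}$ lie in $S_{\{i\}}$ and therefore differ at $v$. So (2) fails, which is item 2. ∎

**Proposition 3.** *Let $\Phi$ be a sum of functions of arity at most $r$, where $r\ge2$, and let $k=r\lfloor\log_2|D|\rfloor$. If* (M) *holds for the family of all sets of size at most $k$, then every point of $\{0,1\}^n$ has a lift of cost zero.*

*Proof.* Put $L=\lfloor\log_2|D|\rfloor$, so that $k\ge L+1\ge2$. We may assume that $n>k$.

We first show that $|E_v|\le L$ for every $v$. Otherwise choose $U\subseteq E_v$ of size $L+1$. By Lemma 4(2), the $2^{L+1}$ assignments $\sigma_U(x)$ take distinct values at $v$. This is impossible, since $2^{L+1}>|D|$.

Next, for each $W\subseteq[n]$ with $|W|\ge2$, we construct a map $\tau_W:Q_W\to D^V$ such that

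(i) $\tau_W(x)$ lifts $x$;

(ii) $\tau_W(x)_v$ depends only on the coordinates of $x$ in $E_v$;

(iii) $\tau_W(x)$ has cost zero if $x$ is within distance $k$ of $z$.

For $|W|=2$, take $\tau_W=\sigma_W$ and use Lemma 4(1). For $|W|\ge3$, fix distinct $i_1,i_2,i_3\in W$. Let $x^{(j)}$ be obtained from $x$ by resetting coordinate $i_j$ to its value in $z$, and put
$$\tau_W(x)=m\bigl(\tau_{W\setminus\{i_1\}}(x^{(1)}),\ \tau_{W\setminus\{i_2\}}(x^{(2)}),\ \tau_{W\setminus\{i_3\}}(x^{(3)})\bigr).$$
Property (i) holds because $\mathrm{maj}(x^{(1)},x^{(2)},x^{(3)})=x$. Property (ii) holds because $m$ acts coordinatewise. For (iii), let $U$ be the set of coordinates where $x$ differs from $z$. By induction, all three arguments of $m$ belong to $S_U$, and hence so does the result.

Now put $h=\Phi\circ\tau_{[n]}$. By (ii), each summand of $h$ depends on at most $rL=k$ coordinates. It therefore takes all its values on the ball of radius $k$ around $z$. By (iii), $h$ vanishes on that ball, so every summand is finite everywhere. Thus $h$ is a multilinear real polynomial of degree at most $k$ that vanishes on the ball.

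Complement variables so that $z=0$. If $h\neq0$, then $h$ is nonzero at the indicator vector of any inclusion-minimal monomial with a nonzero coefficient. That vector lies in the ball. Hence $h=0$. ∎

**3.3. A local-to-global theorem.** We can now prove our main result.

**Theorem 3.** *Let $\Gamma$ be a tractable finite-valued core on $D$ of arity at most $r$, where $r\ge2$. If $\Gamma$ simulates $g:C^n\to\mathbb Q$, and $g$ is constant on a ball of radius $r\lfloor\log_2|D|\rfloor$, then that constant is the maximum of $g$.*

*Proof.* Let $k$ be the radius and $c$ the centre of the ball. We may assume that $\Gamma=\Gamma_c$ and that the constant is zero. Let $y\in C^n$. We show that $g(y)\le0$. After fixing the coordinates where $y$ and $c$ agree, we may assume that $y_i\ne c_i$ for all $i$.

Take $e$, $\xi$, and $f$ from Definition 1. Let $\Phi$ be an instance plus a constant from which $f$ is obtained by minimization. Let $V_i$ consist of the $s$ variables encoding the $i$th argument of $g$. Put $a_i^0=e(c_i)$, $a_i^1=e(y_i)$, and $z=0$.

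Let $|U|\le k$. Every point of $Q_U$ has a lift of cost zero, since $g$ vanishes on the ball. Now consider all assignments, whether lifts or not, that equal $a_i^0$ on $V_i$ for each $i\notin U$. Their blocks are decoded by $\xi$ to points of the ball, so their costs are nonnegative. Let $R_U$ consist of those of cost zero. This relation is definable: enforce the prescribed values by adding large multiples of the functions $u_a$ to $\Phi$.

By Proposition 2, some majority operation $m$ preserves every $R_U$. Any majority operation maps lifts of $x,x',x''$ to a lift of $\mathrm{maj}(x,x',x'')$. Since $S_U$ is the set of lifts in $R_U$, condition (M) holds. By Proposition 3, the point $(1,\dots,1)$ has a lift of cost zero. Hence $g(y)\le0$. ∎

The next theorem allows infinite costs and makes no assumption about tractability or cores. If $\{0,1\}\subseteq D$, the *Boolean trace* of $\Gamma$ is the set of restrictions of members of $\langle\Gamma\rangle$ to arguments in $\{0,1\}$.

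**Theorem 4.** *Let $\Gamma$ be a language on $D\supseteq\{0,1\}$ with values in $\mathbb Q\cup\{+\infty\}$ and of arity at most $r$, where $r\ge2$. Suppose that all functions in its Boolean trace are submodular. If one of them vanishes on a ball of radius $r\lfloor\log_2|D|\rfloor$, then it is nowhere positive.*

*Proof.* Let $g$ be that function, and let $k$ and $z$ be the radius and centre of the ball. Let $\Phi$ be an instance plus a constant that gives $g$. Take single-variable blocks with $a_i^0=0$ and $a_i^1=1$. By Proposition 3, it suffices to find the operation in (M).

Regard the values of an operation $m:D^3\to D$ as variables, and consider
$$\Psi(m)=\sum_{|U|\le k}\ \sum_{\varphi,\psi,\chi\in S_U}\Phi(m(\varphi,\psi,\chi)).$$
This is an instance of $\Gamma$ plus a constant. For a Boolean ternary operation $t$, let $H(t)$ be the minimum of $\Psi$ over all extensions of $t$ to $D^3$. As a function of the eight values of $t$, the function $H$ belongs to the Boolean trace. So it is submodular.

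If $t$ is idempotent and $m$ extends $t$, then each $m(\varphi,\psi,\chi)$ above lifts a point of $Q_U$. All terms of $\Psi(m)$ are then nonnegative. Consequently, the idempotent $t$ with $H(t)=0$ form a lattice under pointwise $\wedge$ and $\vee$. This lattice contains the three projections, and therefore contains $\mathrm{maj}$. An extension $m$ of $\mathrm{maj}$ with $\Psi(m)=0$ preserves every $S_U$, as required. ∎

**3.4. The arity hierarchy.** We apply these theorems to two families of functions. Define $\beta_n:\{-1,0,1\}^n\to\mathbb Z$ by
$$\beta_n(x)=\begin{cases}0&\text{if }x_i=-1\text{ for some }i,\\ 1-|\{i:x_i=0\}|&\text{otherwise.}\end{cases}$$

For the second family, identify Boolean vectors with subsets of $[n]$. For $n\ge4$, partition $[n]$ into sets $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and define
$$\theta_n(X)=\begin{cases}1-|X\triangle A|&\text{if }X\subseteq A\text{ or }X\supseteq A,\\0&\text{otherwise.}\end{cases}$$
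The function $\theta_4$ is the one used in [16, 18].

**Lemma 5.** *The function $\beta_n$ is $\alpha$-bisubmodular for every $\alpha\in(0,1]$, and $\theta_n$ is submodular.*

*Proof.* For $\beta_n$ we use Proposition 1(2). A restriction that fixes some variable to $-1$ is identically zero. So suppose that no variable is fixed to $-1$ and that $t$ variables are fixed to $0$.

A unary restriction has values $0,-t,1-t$ at $-1,0,1$, and $-(1+\alpha)t\le\alpha(1-t)$. A binary restriction is affine on $\{0,1\}^2$. On $\{0,-1\}^2$ its submodularity inequality reads $-1-t\le0$. On $\{0,-1\}\times\{0,1\}$ it reads $-1-t\le-t$.

Now consider $\theta_n$. If $X\cap B$ is fixed and empty, then $\theta_n$ is affine in the variables of $A$. If $X\cap B$ is fixed and nonempty, then $\theta_n$ is a nonpositive multiple of their product. In both cases it is submodular in these variables. The variables of $B$ are treated dually.

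For one variable in each part, write $\theta_n(X)=\vartheta(p,q)$, where $p=|A\setminus X|$ and $q=|X\cap B|$. We need
$$\vartheta(p+1,q+1)-\vartheta(p+1,q)-\vartheta(p,q+1)+\vartheta(p,q)\ge0.$$
The left side is $1$ if $pq=0$, and $0$ otherwise. ∎

**Theorem 5.** *Let $r\ge2$, and let $\Gamma$ be a tractable finite-valued core of arity at most $r$ on $d$ values.*

1. *If $\Gamma$ simulates $\beta_n$, then $r\lfloor\log_2d\rfloor\ge n$.*
2. *If $\Gamma$ simulates $\theta_n$, then $r\lfloor\log_2d\rfloor\ge\lfloor n/2\rfloor$.*

*Conversely, all $n$-ary submodular functions are simulated by a tractable core of arity at most $r$ on $2^{\lceil n/r\rceil}$ values. For rational $\alpha$, the same holds for $\alpha$-bisubmodular functions with $3^{\lceil n/r\rceil}$ values.*

*Proof.* The function $\beta_n$ vanishes on the ball of radius $n-1$ around $(-1,\dots,-1)$, and $\beta_n(1,\dots,1)=1$. The function $\theta_n$ vanishes on the ball of radius $\lfloor n/2\rfloor-1$ around $B$, and $\theta_n(A)=1$. So items 1 and 2 follow from Theorem 3.

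For the converse, let $C$ be $\{0,1\}$ or $\{-1,0,1\}$, and put $D=C^{\lceil n/r\rceil}$. Take all functions on $D$ of arity at most $r$ that belong to the given class when viewed as functions on $C$. They form a tractable core.

Put $\iota(-1)=-\alpha$, $\iota(0)=0$, and $\iota(1)=1$. The function $|\iota(x)-\iota(y)|$ belongs to the given class; in the three-valued case this follows from Proposition 1(2). Let $e$ be the diagonal embedding of $C$ in $D$, and let $\xi$ be the first projection. For an $n$-ary $g$ in the class and sufficiently large $M$,
$$g(\xi(w_1),\dots,\xi(w_n))=\min_{y\in C^n}\Bigl(g(y)+M\sum_i|\iota(\xi(w_i))-\iota(y_i)|\Bigr).$$
Packing the coordinates of $y$ into $r$ variables over $D$ gives the simulation. ∎

Similarly, Theorem 4 shows that if the Boolean trace of a language of bounded arity contains every $\theta_n$, then it contains a function that is not submodular. This holds on every finite domain, even with infinite costs.

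Taking $d=3$ and $r=n-1$ in Theorem 5(1) gives the following.

**Corollary 1.** *For every $\alpha\in(0,1]$ and $n\ge3$, the $\alpha$-bisubmodular function $\beta_n$ is not expressed, or even simulated, by the $\alpha$-bisubmodular functions of arity less than $n$.*

The step from arity one to arity two is also strict, since unary functions express only sums of unary functions and $\beta_2$ is not such a sum. The function $\beta_r$ shows that the radius in Theorem 3 cannot be reduced when $|D|=3$.

For submodular functions, Theorem 5 loses a factor of two. On chains, a closer analysis removes this loss, and also removes the dependence on the size of the domain.

**Theorem 6.** *Let $n\ge4$, and let $D$ be a finite chain containing elements $0<1$. Then $\theta_n$ is not in the Boolean trace of the submodular functions on $D$ of arity less than $n$. Hence some $n$-ary submodular function on $D$ is not expressed by those of smaller arity.*

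*Proof.* The second statement follows from the first by composing $\theta_n$ with an order-preserving retraction of $D$ onto $\{0,1\}$.

Suppose that $\theta=\theta_n$ is obtained from a sum $\Phi$ of submodular functions of arity less than $n$. We use section 3.2 with single-variable blocks, $a_i^0=0$, $a_i^1=1$, and $z=B$. Let $\mathcal U$ consist of the sets containing neither $A$ nor $B$. The union of the cubes $Q_U$, $U\in\mathcal U$, is the family of sets incomparable with $A$, on which $\theta=0$. Submodularity of $\Phi$ gives the following.

(∗) If $\varphi,\psi$ are lifts of cost zero of $X,X'$, and $\theta(X\cap X')=\theta(X\cup X')=0$, then $\varphi\wedge\psi$ and $\varphi\vee\psi$ have cost zero.

In particular, each $S_U$ with $U\in\mathcal U$ is a lattice, and (M) holds for the median operation.

*Step 1: $|E_v|\le1$ for every $v$.* Suppose that $i\ne j$ belong to $E_v$. Choose $X$ and $X'$ as follows.

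- If $\{i,j\}\in\mathcal U$, take the two incomparable points of $Q_{\{i,j\}}$.
- If $\{i,j\}=A$, take $\{i,b\}$ and $\{j,b\}$ for some $b\in B$.
- If $\{i,j\}=B$, take $(A\setminus\{a\})\cup\{i\}$ and $(A\setminus\{a\})\cup\{j\}$ for some $a\in A$.

In each case $\theta$ vanishes at $X$, $X'$, $X\cap X'$, and $X\cup X'$. Let $\varphi,\psi$ be lifts of cost zero of $X,X'$. By symmetry, assume that $\varphi_v\le\psi_v$.

In the first two cases, (∗) shows that $\varphi$ and $\varphi\wedge\psi$ lie in a common $S_U$ with $U\in\mathcal U$. One can take $U=\{i,j\}$ in the first case and $U=X\triangle B$ in the second. These two assignments agree at $v$ but lift points that differ at $i$ or $j$. This contradicts Lemma 4(2). In the third case, the same argument applies to $\psi$ and $\varphi\vee\psi$, with $U=X'\triangle B$.

*Step 2: a submodular function of degree less than $n$.* Let $x|_U$ be the point of $Q_U$ that agrees with $x$ on $U$. Define
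$$\tau(x)=\bigvee_{a\in A}\ \bigwedge_{b\in B}\sigma_{\{a,b\}}\bigl(x|_{\{a,b\}}\bigr),\qquad h=\Phi\circ\tau.$$
Since $z$ is $0$ on $A$ and $1$ on $B$, the assignment $\tau(x)$ lifts $x$. Hence $h\ge\theta$. If $x\in Q_U$ with $U\in\mathcal U$, then all assignments in the formula for $\tau(x)$ belong to $S_U$. So $h$ vanishes on the sets incomparable with $A$.

By Lemma 4(1) and Step 1, each $\tau(x)_v$ depends on at most one coordinate of $x$. Hence the multilinear polynomial $h$ has degree less than $n$.

Moreover, each $\tau(x)_v$ is nondecreasing in $x$. To see this, let $E_v=\{i\}$, and let $\varphi,\psi$ be the values of $\tau$ at the lower and upper points of $Q_{\{i\}}$. If $\varphi_v>\psi_v$, then $\varphi\wedge\psi\in S_{\{i\}}$ lifts the lower point and agrees with $\psi$ at $v$, contrary to $i\in E_v$. It follows that $\tau$ preserves $\wedge$ and $\vee$. Therefore $h$ is submodular.

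*Step 3: $h=\theta$.* Let $b\in B$, and delete one or both of two fixed elements of $A$ from $A\cup\{b\}$. The three resulting sets are incomparable with $A$, so submodularity gives $h(A\cup\{b\})\le0$. Dually, $h(A\setminus\{a\})\le0$ for $a\in A$. For each nonempty $T$ contained in $A$ or in $B$, submodularity now gives
$$1-|T|\le h(A\triangle T)\le h(A)+\sum_{i\in T}\bigl(h(A\triangle\{i\})-h(A)\bigr)\le(1-|T|)\,h(A).$$
Taking $|T|=2$ yields $h(A)\le1$, while $h(A)\ge\theta(A)=1$. So all these inequalities are equalities, and $h=\theta$.

Finally, using brackets for indicator functions, we have
$$\theta(X)=[X\supseteq A]\,(1-|X\cap B|)+[X\cap B=\emptyset]\,(1-|A\setminus X|)-[X=A].$$
The first two terms have degrees $|A|+1<n$ and $|B|+1<n$, and the last has degree $n$. Thus $\theta$ has degree $n$, contradicting Step 2. ∎

**3.5. Generators versus fractional polymorphisms.** Call a language *separable* if each of its members is a sum of unary functions. We show that, apart from this case, the expressive power of a tractable core closed under fixing variables never has a bounded description on both sides of the Galois connection.

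**Theorem 7.** *Let $\Gamma=\Gamma_c$ be a tractable finite-valued core on $D$ that is not separable, and let $r,K\ge2$. There is a function $G$ on $D$ such that*

1. *every fractional polymorphism of $\Gamma$ of arity at most $K$ improves $G$;*
2. *no tractable finite-valued core on $D$ of arity at most $r$ expresses $G$.*

We need two lemmas. The first finds graph cuts inside $\langle\Gamma\rangle$. The second constructs a function that violates the conclusion of Theorem 3 but cannot be distinguished from a cut-representable function by $K$ tuples.

**Lemma 6.** *Let $\Gamma$ be as in Theorem 7. There is a definable pair $\{0,1\}\subseteq D$ such that the Boolean trace of $\Gamma$ contains every cut-representable function.*

*Proof.* Since $\Gamma=\Gamma_c$ is not separable, it contains a binary function $f$ with
$$f(a,c)-f(a,c')-f(a',c)+f(a',c')\ne0$$
for some $a,a',c,c'$. By telescoping along paths given by Lemma 1, we may assume that $\{a,a'\}$ and $\{c,c'\}$ are definable. Each pair is then the set of minimizers of a unary member of $\langle\Gamma\rangle$. Large multiples of these functions confine auxiliary variables to the pairs.

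Identify each pair with $\{0,1\}$ so that the restriction of $f$ is $-\lambda xy$ plus unary terms, with $\lambda>0$. The functions $u_a$ supply all unary functions on each pair. We thus obtain $x(1-y)$ and $y(1-x)$, and hence
$$x(1-x')=\min_y\bigl(x(1-y)+y(1-x')\bigr),$$
where $x$ and $x'$ both range over the first pair. Every binary submodular function is a nonnegative multiple of this one plus unary terms. ∎

**Lemma 7.** *For all $k,K\ge1$, there is a function $g:\{0,1\}^n\to\mathbb Z$, for some $n$, with the following properties.*

1. *It vanishes on a ball of radius $k$ and takes the value $1$.*
2. *For each partition of $[n]$ into at most $2^K$ classes, some cut-representable function agrees with $g$ on all points that are constant on each class.*

*Proof.* Let $[n]$ be the disjoint union of $A$ and $B$, each of size $k2^K+1$. Write $x^S=\prod_{i\in S}x_i$ and $\bar x^S=\prod_{i\in S}(1-x_i)$. Let
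$$\mathcal N=\{x^S:|S\cap A|>k,\ S\cap B\ne\emptyset\}\ \cup\ \{\bar x^S:|S\cap B|>k,\ S\cap A\ne\emptyset\},$$
and define
$$g=x^A\bar x^B-\sum_{P\in\mathcal N}P.$$
Every term vanishes on the ball of radius $k$ around $B$. Every $P\in\mathcal N$ vanishes at $A$, so $g(A)=1$. This proves item 1.

Given a partition, choose $A_0\subseteq A$ and $B_0\subseteq B$, each of size greater than $k$ and each contained in a single class. Expanding products gives
$$\begin{aligned}x^A\bar x^B-x^{A_0}\bar x^{B_0}&=x^A(\bar x^B-\bar x^{B_0})+\bar x^{B_0}(x^A-x^{A_0})\\&=\sum_{T\subseteq B,\ T\not\subseteq B_0}(-1)^{|T|}x^{A\cup T}+\sum_{S\subseteq A,\ S\not\subseteq A_0}(-1)^{|S|}\bar x^{B_0\cup S}.\end{aligned}$$
The products on the last line are distinct members of $\mathcal N$. Therefore
$$g=x^{A_0}\bar x^{B_0}-\sum_{P\in\mathcal N}c_PP,\qquad c_P\in\{0,1,2\}.$$

On points constant on each class, the first term equals the binary submodular function $x_a(1-x_b)$, for any $a\in A_0$ and $b\in B_0$. Each $-P$ is cut-representable, by the standard identity
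$$-x^S=\min_{y\in\{0,1\}}y\Bigl(|S|-1-\sum_{i\in S}x_i\Bigr)$$
and its complemented form (see, e.g., [3, 18]). This proves item 2. ∎

*Proof of Theorem 7.* Take the pair $\{0,1\}$ from Lemma 6, and take $g$ from Lemma 7 with $k=r\lfloor\log_2|D|\rfloor$. There is a nonnegative binary $\eta\in\langle\Gamma\rangle$ that vanishes exactly at $(0,0)$ and $(1,1)$. To obtain it, take a member of $\langle\Gamma\rangle$ restricting to $|x-y|$ and penalize values outside the pair. Define
$$G(x)=\min_{y\in\{0,1\}^n}\Bigl(g(y)+M\sum_i\eta(x_i,y_i)\Bigr),\qquad x\in D^n.$$
For large $M$, we have $G=g$ on $\{0,1\}^n$ and $G>\max g$ elsewhere. So a language that expresses $G$ simulates $g$. Item 2 follows from Theorem 3.

Let $\mu$ be a fractional polymorphism of $\Gamma$ of arity $l\le K$. Let $x^1,\dots,x^l\in D^n$, and let $y^1,\dots,y^l$ attain the corresponding minima in the definition of $G$. Partition $[n]$ according to the columns $(y_i^1,\dots,y_i^l)$. There are at most $2^K$ classes.

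Each $F$ in the support of $\mu$ preserves $\{0,1\}$. So $F(y^1,\dots,y^l)$, like each $y^j$, is a Boolean point constant on each class. By Lemmas 6 and 7, $g$ agrees on all such points with a member of $\langle\Gamma\rangle$. Consequently,
$$\mathbb E_{F\sim\mu}\,g(F(y^1,\dots,y^l))\le\frac1l\sum_jg(y^j).$$
The distribution $\mu$ also improves $\eta$. Using $F(y^1,\dots,y^l)$ to bound the minimum defining $G(F(x^1,\dots,x^l))$, we obtain item 1. ∎

**Corollary 2.** *Let $\Gamma=\Gamma_c$ be a tractable finite-valued core that is not separable.*

1. *If $\Gamma$ has bounded arity, then $\langle\Gamma\rangle\ne\mathrm{Imp}(\Omega)$ for every set $\Omega$ of distributions of bounded arity. This applies, in particular, to the cut-representable functions.*
2. *If $\Gamma=\mathrm{Imp}(\Omega)$ for a set $\Omega$ of bounded arity, then no sublanguage of bounded arity expresses all of $\Gamma$. This applies, in particular, to every inclusion-maximal tractable core on $D$.*
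3. *If $\Gamma$ is finite, then there are functions $G_1,G_2,\dots$ such that the languages $\Gamma\cup\{G_j:j\in J\}$, for $J\subseteq\{1,2,\dots\}$, are tractable cores with pairwise different expressive powers.*

*Proof.* For item 1, suppose that $\langle\Gamma\rangle=\mathrm{Imp}(\Omega)$. Then $\Omega$ consists of fractional polymorphisms of $\Gamma$, and Theorem 7 gives a function in $\mathrm{Imp}(\Omega)\setminus\langle\Gamma\rangle$.

For item 2, a sublanguage of bounded arity becomes a tractable core once the functions $u_a$ are added. Theorem 7 gives a member of $\Gamma$ that it does not express. Now let $\Gamma$ be a maximal tractable core. Then $\Gamma=\mathrm{Imp}(\{\mu\})$ for a binary idempotent commutative $\mu$, so $\Gamma=\Gamma_c$. It is not separable, since otherwise it would be properly contained in the class of submodular functions on a chain.

For item 3, we choose the functions inductively, together with distributions $\mu_1,\mu_2,\dots$. Suppose that $\Gamma_j=\Gamma\cup\{G_1,\dots,G_{j-1}\}$ has been constructed. Obtain $G_j$ by applying Theorem 7 to $\Gamma$, with $r$ at least the arity of $\Gamma_j$ and $K$ at least the arities of $\mu_1,\dots,\mu_{j-1}$.

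Since $K\ge2$ at every stage, the binary fractional polymorphisms of $\Gamma$ improve every $G_j$. So all the languages in the statement, including $\Gamma_j$, are tractable cores. Hence $G_j\notin\langle\Gamma_j\rangle$. By Theorem 1, we can choose a fractional polymorphism $\mu_j$ of $\Gamma_j$ that does not improve $G_j$.

By construction, $\mu_j$ also improves every $G_i$ with $i>j$. So $G_j$ is not expressed by $\Gamma$ together with all the other $G_i$. ∎

## 4. Conclusion and discussion.

We have shown that every tractable finite-valued core of bounded arity obeys a local-to-global law which neither the submodular nor the skew bisubmodular functions obey. The classification in [11] needs infinitely many tractable classes. By our results, each of these classes needs infinitely many generators. Passing to a tractable finite-valued core on a larger finite domain does not change this.

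Theorem 3 does not extend as stated to all tractable languages with infinite costs. For example, ternary Horn clauses together with a unit cost for the value $1$ express the product $x_1\cdots x_n$. Theorem 4 allows infinite costs, but it does not allow encodings. This leaves the following question.

**Problem 1.** *Can a finite language with infinite costs, which remains tractable when variables may be fixed, simulate every $\theta_n$ in the sense of Definition 1?*

It would also be interesting to close the constant-factor gaps in Theorem 5 for large domains. Finally, replacing minimization by summation leads to the arity hierarchy of log-supermodular functions studied in [4]. Our argument relies on exact optimal solutions and does not apply there, but the functions $\exp(-t\theta_n)$, for $t>0$, are natural candidates for separating its levels.
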